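# A Kingman Formula for the Efficiency–Reward Trade-Off in Queues with Dynamic Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

An operator controls the arrival rate $\lambda\in[0,\lambda_{\max}]$ of a single-server queue with unit mean service time and earns reward at rate $F(\lambda)$. Let $q^\star$ be the least mean queue length at which the reward is within $\varepsilon$ of its fluid bound. Suppose that $\lambda_{\max}>1$ and that $F$ is concave-like with $F'(1)>0>F''(1)$. For exponential service and smooth $F$, Qu and Varma proved that $q^\star=\Theta(1/\sqrt\varepsilon)$. We show that, for every service distribution with finite variance $\sigma^2$,
$$q^\star\sim\frac{1+\sigma^2}{2}\sqrt{\frac{8a^3|F''(1)|}{27\varepsilon}}.$$
Here $a$ is one of three constants of the Airy equation, selected by how $F$ meets its tangent at capacity. An explicit queue-length policy attains this value, and history-dependent policies cannot lower the constant. For exponential service and smooth concave $F$, we determine $q^\star$ up to an additive $o(1)$. If the variance is infinite, the square-root law fails. For power tails of index $\alpha\in(1,2]$ and rewards that touch the tangent only at capacity, we find the order that replaces it.

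## 1 Introduction

Kingman's formula [8] tells the operator of a queue what high utilization costs in delay. It is useful because it gives the constant as well as the order, and because it needs only two moments of the service time. It assumes, however, that demand ignores the state of the system. A platform that adjusts prices in real time can attract customers when the queue is short and deter them when it is long.

Qu and Varma [11] formulated the corresponding question for such a platform: how long must the queue be if the long-run reward is to be within $\varepsilon$ of the fluid optimum? They call a reward function *concave-like* if
$$F(1)>\theta F(x_1)+(1-\theta)F(x_2)\quad\text{whenever } x_2<1<x_1,\ \ \theta x_1+(1-\theta)x_2=1. \tag{1}$$
Their main theorem states that $q^\star=\Theta(\varepsilon^{-1/2})$ for smooth concave-like rewards and exponential service. For strictly concave $F$, with $\kappa=-F''(1)$, it places $q^\star$ asymptotically between $0.353\sqrt{\kappa/\varepsilon}$ and $2.646\sqrt{\kappa/\varepsilon}$. Other service distributions are examined there by simulation only.

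### 1.1 Overview of Main Results and Contributions

Throughout, $\lambda_{\max}>1$, $F$ is concave-like, and $F'(1)>0>F''(1)$.

Theorem 1 finds the exact constant, for every service distribution with finite variance. The lower bound covers all nonanticipating policies. The constant depends on whether the tangent to $F$ at $1$ touches $F$ a second time.

| Type | Second contact with the tangent | $a$ | $\lim q^\star\sqrt{\varepsilon/\kappa}$ |
|---|---|---|---|
| I | none (includes concave $F$) | $2.3381$ | $1.946\,(1+\sigma^2)/2$ |
| II | below capacity | $1.9864$ | $1.524\,(1+\sigma^2)/2$ |
| III | above capacity | $1.0188$ | $0.560\,(1+\sigma^2)/2$ |

*Table 1: The three constants, rounded.*

Theorem 2 goes further for exponential service and smooth concave $F$. It gives a logarithmic second term and a constant third term, so the remaining error is a vanishing fraction of one customer.

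Theorem 1 also shows that finite variance is necessary for the square-root law. For type I rewards and power tails with infinite variance, Theorem 3 gives the order of $q^\star$, which changes form at tail index $3/2$.

The proofs work with the queue itself and use no diffusion limit. The limiting drift is singular at the empty state in types I and II, and no moment of the service time beyond the second is available. We handle both difficulties with one balance identity, estimated one service at a time.

## 2 Literature Review

**Square-root trade-offs.** The square-root law goes back to Berry and Gallager [3], who studied power and delay. Vineeth and Mukherji [12] obtained lower bounds of this order for monotone policies in the state-dependent $M/M/1$ queue. The closest work is [11], which allows arbitrary queue-length policies and attains the order. We take from it the formulation, condition (1), the classification by contact with the tangent, and the idea of a drift of order $1/q$ near the empty state.

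**Dynamic pricing and rate control.** Kim and Randhawa [7] identified the $n^{1/3}$ scale of revenue loss in a queue of capacity $n$ and studied an associated drift control problem. Ata and Barjesteh [1] solved a related Brownian pricing problem through a Riccati equation. The passage from such an equation to Airy's equation is classical, and we claim no novelty for that continuum calculation. The recursion for value differences in Appendix B is of the kind used by George and Harrison [6] and Ata and Shneorson [2]. Our analysis of it begins with a standard estimate for slowly convergent iterations [5, Chapter 8].

**General service times.** Oz, Adan and Haviv [10] use rate balance to analyze queues with given state-dependent arrival rates. Kobayashi, Miyazawa and Sakuma [9] study heavy-traffic limits of stationary distributions for state-dependent queues. Borst [4] discusses heavy traffic with infinite variance and uncontrolled arrivals. Our concern is the optimum over all policies.

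## 3 Notation

We write $x\wedge y$ and $x\vee y$ for the minimum and maximum, and $x^+=x\vee0$. The relation $f\sim g$ means $f/g\to1$. Positive constants $c,C$ may change from line to line. They may depend on $F$, $\lambda_{\max}$, the service distribution and parameters declared fixed, but never on $\varepsilon$, the scale $L$, the state or the policy. The same uniformity applies to $O(\cdot)$ and $o(\cdot)$.

## 4 Model Description

A single server works without idling or preemption, and the system starts empty. Service times are i.i.d. copies of $S>0$, with $\mathbb ES=1$ and variance $\sigma^2\le\infty$. A service time is not known until it ends. Let $U$ have density $\mathbb P(S>t)$ on $t\ge0$, and put
$$v=\mathbb EU=(1+\sigma^2)/2 .$$

Let $Q_t$ be the number of customers in the system. An *admissible policy* chooses the arrival intensity $\lambda_t\in[0,\lambda_{\max}]$ as a predictable function of past arrivals, past departures and an independent random seed. A *queue-length policy* has $\lambda_t=\lambda(Q_{t-})$. It is *stable* if its busy periods have finite mean.

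**Assumption 1.** We have $\lambda_{\max}>1$. The function $F$ is continuous on $[0,\lambda_{\max}]$, satisfies (1), and is twice differentiable at $1$, with $p=F'(1)>0$ and $\kappa=-F''(1)>0$.

The hypotheses of [11, Theorem 1] imply this assumption. Define the gap below the tangent,
$$D(x)=F(1)+p(x-1)-F(x).$$
Condition (1) says that $D(x_1)/(x_1-1)+D(x_2)/(1-x_2)>0$ for $x_2<1<x_1$. Letting either point tend to $1$ gives $D\ge0$. The condition also excludes zeros on both sides of $1$. Hence $F$ has exactly one of three types:

- **Type I:** $D$ vanishes only at $1$.
- **Type II:** $D(x_0)=0$ for some $x_0<1$.
- **Type III:** $D(x_0)=0$ for some $x_0>1$.

The last two occur, for example, when $D(x)=(x-1)^2(x-x_0)^2$. We always have $D(1+u)\sim\kappa u^2/2$ as $u\to0$ and $D(x)\le C(x-1)^2$. On a side of $1$ without zeros, $D(x)\ge c(x-1)^2$.

Since $D\geq0$ and $p>0$, the fluid bound $\sup\{\mathbb EF(X):\mathbb EX\le1\}$ equals $F(1)$. The regret and mean queue length of a policy are
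$$R=\limsup_{T\to\infty}\frac1T\mathbb E\int_0^T\big(F(1)-F(\lambda_t)\big)dt,\qquad \bar Q=\limsup_{T\to\infty}\frac1T\mathbb E\int_0^TQ_t\,dt .$$
As in [11], $q^\star(\varepsilon)$ is the infimum of $\bar Q$ over stable queue-length policies with $R\le\varepsilon$. The infimum over all admissible policies is $q^\star_{\rm ad}(\varepsilon)\le q^\star(\varepsilon)$.

## 5 Main Results: The Exact Trade-Off

### 5.1 General Service Times

Each type has a constant $a$ and a solution $\psi$ of $\psi''=(z-a)\psi$.

- **Type I:** $-a$ is the largest zero of the Airy function $\mathrm{Ai}$, and $\psi(z)=\mathrm{Ai}(z-a)/\mathrm{Ai}'(-a)$ for $z\ge0$.
- **Type II:** $a$ is the first positive zero of the solution of $y''(t)=-ty(t)$ with $y(0)=1$, $y'(0)=0$, and $\psi(z)=y(a-z)$ for $0\le z\le a$.
- **Type III:** $-a$ is the largest zero of $\mathrm{Ai}'$, and $\psi(z)=\mathrm{Ai}(z-a)$ for $z\geq0$.

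Put $b=\psi'/\psi$. In type II, set $b(z)=0$ for $z\ge a$.

For $v<\infty$ and large $L$, let $m=\lceil L^{1/4}\rceil$. Put $z_q=(q+m)/L$ in types I and II, and $z_q=(q-2m)^+/L$ in type III. Define
$$\lambda_L(q)=\begin{cases}x_0,&\text{in type II if }z_q\ge a,\text{ and in type III if }q<m,\\[2pt] 1+\max\Big\{\dfrac{2v}{L}b(z_q),\,-\dfrac1m\Big\},&\text{otherwise.}\end{cases}\tag{2}$$

**Theorem 1.** *Under Assumption 1,*
$$\lim_{\varepsilon\to0}\sqrt\varepsilon\,q^\star(\varepsilon)=\lim_{\varepsilon\to0}\sqrt\varepsilon\,q^\star_{\rm ad}(\varepsilon)=\frac{1+\sigma^2}{2}\sqrt{\frac{8\kappa a^3}{27}},$$
*where the limits are infinite if $\sigma^2=\infty$. If $\sigma^2<\infty$, the policy (2) with $L=v\sqrt{2\kappa a/(3\varepsilon)}$ has $R\sim\varepsilon$ and $\bar Q\sim q^\star(\varepsilon)$.*

The three constants reflect three boundary conditions. In type I, every change of rate is costly, so the policy must begin pushing upward well before the queue empties. In type III, the rate $x_0>1$ repels the queue from zero at no cost. In type II, the rate $x_0<1$ supplies a free upper barrier. The proof is in Section 6.

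### 5.2 Exponential Service Times

Suppose that $F$ is concave, hence of type I, and has a bounded fourth derivative near $1$. Set
$$\beta=1-\frac{2F'''(1)}{3\kappa},\qquad J=\int_0^\infty\psi^2\big(\log\psi-\tfrac12\big)dz,\qquad H(t)=\max_{0\le x\le\lambda_{\max}}\Big\{xt-\frac{D(x)}{2\kappa}\Big\}.$$
Define positive numbers $\tau_j$ by $\tau_0=p/(2\kappa)$ and $H(\tau_{j+1})=\tau_j$, and let
$$\gamma=\lim_{j\to\infty}\big(j-\beta\log j-1/\tau_j\big).$$
Appendix B shows that the sequence is well defined and that the limit exists.

**Theorem 2.** *Let Assumption 1 hold, let service be exponential, and let $F$ be concave with a bounded fourth derivative near $1$. With $L_\varepsilon=\sqrt{2\kappa a/(3\varepsilon)}$,*
$$q^\star(\varepsilon)=\frac{2a}{3}L_\varepsilon+\beta\log L_\varepsilon+\beta J+\gamma+o(1)\qquad(\varepsilon\to0).$$

Thus $F''(1)$ determines the first term, and $F'''(1)$ enters in the second. The market size, the slope $F'(1)$ and the rest of $F$ affect only the constant $\gamma$. Quadratic rewards have $\beta=1$, while $F(x)=\sqrt x$ has $\beta=0$. The proof is in Appendix B.

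### 5.3 Service Times with Infinite Variance

**Theorem 3.** *Let Assumption 1 hold with $F$ of type I. Suppose that $\mathbb P(S>t)=\Theta(t^{-\alpha})$ as $t\to\infty$, where $1<\alpha\le2$. Then $q^\star(\varepsilon)$ and $q^\star_{\rm ad}(\varepsilon)$ both have exact order*
$$\begin{cases}\varepsilon^{-1/2}\log(1/\varepsilon),&\alpha=2,\\ \varepsilon^{-1/(2\alpha-2)},&3/2<\alpha<2,\\ \varepsilon^{-1}\log^2(1/\varepsilon),&\alpha=3/2,\\ \varepsilon^{-(2-\alpha)/(\alpha-1)},&1<\alpha<3/2.\end{cases}$$

For these distributions, every positive static arrival rate gives an infinite mean queue length. Appendix C derives the theorem from a bound that holds for every unbounded service distribution.

## 6 When Service Times Are General

We use two lemmas, both proved in Appendix A.

Fix an admissible policy with $\bar Q<\infty$. There are times $T_j\to\infty$ along which $\mathbb EQ_{T_j}$ is bounded. Let $\langle X\rangle$ be the limit of $T_j^{-1}\mathbb E\int_0^{T_j}X_t\,dt$ along a fixed free ultrafilter. For a stable queue-length policy, this is the stationary mean. Write
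$$\langle X\rangle_0=\langle X\mathbf 1_{Q=0}\rangle,\qquad\langle X\rangle_1=\langle X\mathbf 1_{Q\ge1}\rangle,\qquad\pi_0=\langle1\rangle_0 .$$
While the server is busy, let $N\geq1$ be the number present when the current service began. For a function $W$ on the positive integers, put
$$\Gamma W=W(N)-\lambda W(Q)=\big[W(N)-W(Q)\big]-(\lambda-1)W(Q).$$

Now condition on the history at the start of a service with $N=n$, and run the policy as if that service never ended. Let $A_t$ and $\tilde\lambda_t$ be the number of arrivals and the intensity after $t$ time units. We write $\mathbb E_n$ for expectation with
$$N=n,\qquad A=A_U,\qquad Q=n+A,\qquad \lambda=\tilde\lambda_U,$$
where $U$ is independent of this run. The variable $A$ is stochastically dominated by a variable $A^*$ which, given $U$, is Poisson with mean $\lambda_{\max}U$.

**Lemma 1.**

*(a) If $W$ is bounded, then $\langle\Gamma W\rangle_1=W(1)\langle\lambda\rangle_0$.*

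*(b) We have $\langle\lambda\rangle=1-\pi_0$, $R\ge\langle D(\lambda)\rangle+p\pi_0$ and $\bar Q\ge\langle Q\rangle$.*

*(c) Let $X$ be a bounded function of $(N,Q,\lambda)$. If $\mathbb E_nX\ge x$ for all $n$ and all histories, then $\langle X\rangle_1\ge x(1-\pi_0)$. The same holds with both inequalities reversed.*

*For a stable queue-length policy, equality holds in (b), and (a) and (c) extend to functions of linear growth.*

**Lemma 2.** *Let $\ell=-b'$.*

*(a) We have $\ell=a-z+b^2$, except that $\ell=0$ on $[a,\infty)$ in type II. In all types, $0\le\ell\le a+b^2$, $zb(z)\le C$, and $\ell(z)\to0$ as $z\to\infty$.*

*(b) In types I and II, $b(z)=1/z+O(z)$ as $z\to0$. In types I and III, $b(z)\sim-\sqrt z$ as $z\to\infty$. In type II, $b\ge0$. In type III, $b\le b(0)=0$.*

*(c) For $h\geq 0$, $|\ell(z+h)-\ell(z)|\le C(1+\ell(z))\min\{1,h+h/z\}$. In type III the term $h/z$ can be omitted.*

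### 6.1 Proof of the upper bound in Theorem 1

Let $v<\infty$ and use the policy (2) with $L$ large. By Lemma 2(a), its rates other than $x_0$ are $1+O(1/m)$. For large $q$ the rate is a constant below $1$. Since $\mathbb ES^2<\infty$, Foster's criterion with the function $n^2$, applied at service starts, gives stability and $\bar Q<\infty$.

Put $\omega=2\kappa v^2/L^2$. Fix $\eta\in(0,1)$ and let
$$W(q)=\frac{2\kappa v}{L}\big[(1+\eta)b(z_q)-\eta z_q\big].$$
In this subsection, $C$ does not depend on $\eta$.

**Step 1: a pointwise bound.** For large $L$ and all $q\ge1$, we claim that
$$D(\lambda_L(q))-(\lambda_L(q)-1)W(q)+\frac{\omega q}{L}\le\omega\Big[a+C\eta-\big(1+\tfrac32\eta\big)\ell(z_q)\Big].\tag{3}$$
Note that $q/L\le z_q+o(1)$. There are four cases.

- *The rate is $1+2vb(z_q)/L$.* Then $D\le(1+\eta/2)\omega b^2$. The left side is therefore at most $\omega[z-(1+\frac32\eta)b^2+2\eta zb+o(1)]$ at $z=z_q$. Lemma 2(a) gives (3).
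- *The rate is $1-1/m$.* Then $b(z_q)\le-L/(2vm)$, so $z_q\to\infty$ and $\ell(z_q)=o(1)$. Also $D\le\kappa/m^2$ and $W(q)/m\le-\kappa/m^2-2\kappa v\eta z_q/(mL)$. Since $\omega=o(1/(mL))$, the left side is negative, while the right side is positive.
- *The rate is $x_0<1$.* Then $D=b=\ell=0$ and $z_q\geq a$. The left side equals $-2\kappa v\eta(1-x_0)z_q/L+\omega q/L<0$.
- *The rate is $x_0>1$.* Then $D=W(q)=0$ and $\ell(z_q)=a$. The left side is $o(\omega)$, which suffices for $C\geq 2a$.

**Step 2: the change during a service.** By Lemma 2(c), the values of $\ell$ on $[z_n,z_Q]$ differ from $\ell(z_n)$ by at most $C(1+\ell(z_n))\min\{1,A/m\}$. Since $\mathbb EA^*<\infty$, dominated convergence gives
$$\mathbb E\big[(1+A^*)\min\{1,A^*/m\}\big]\to0 .$$

We also have $L(z_Q-z_n)\le A$ and $L\,\mathbb E_n[z_Q-z_n]\le v+o(1)$. Indeed, in type III with $n<m$, we have $L(z_Q-z_n)\le(A-m)^+$, whose mean is $o(1)$. In all other cases, the rates used during the service are at most $1+C/m$, so $\mathbb E_nA\le(1+C/m)v$.

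It follows that, uniformly in $n$,
$$\mathbb E_n[W(n)-W(Q)]\le\omega\big[(1+\eta)\ell(z_n)+\eta+o(1)(1+\ell(z_n))\big]\le\omega\big[(1+\tfrac32\eta)\mathbb E_n\ell(z_Q)+2\eta\big].$$
Adding (3) gives $\mathbb E_n[D(\lambda)+\Gamma W+\omega Q/L]\le\omega(a+C\eta)$. Since $W(1)\ge0$, Lemma 1 yields
$$R+\omega\bar Q/L\le\omega(a+C\eta)+C\pi_0.\tag{4}$$

**Step 3: the idle probability is $o(\omega)$.** In types I and II, fix $\delta\in(0,1)$ with $zb(z)\ge0.9$ on $(0,\delta]$, and let
$$V(q)=\big[(q+m)^{-3/2}-(\delta L)^{-3/2}\big]^+ .$$
Then $\mathbb E_n[V(n)-V(Q)]\le(1.5+o(1))\,v\,(n+m)^{-5/2}$. Moreover, for all $q$,
$$(\lambda_L(q)-1)V(q)\ge1.7\,v\,(q+m)^{-5/2}-CL^{-5/2}.$$
If $(z_q/\delta)^{3/2}\le1/18$, this follows from $\lambda_L(q)-1\ge1.8v/(q+m)$. Otherwise the left side is nonnegative, and the right side is negative for suitable $C$.

By Jensen's inequality, $\mathbb E_n(Q+m)^{-5/2}\ge(1-o(1))(n+m)^{-5/2}$. Hence $\mathbb E_n\Gamma V\le CL^{-5/2}$. Lemma 1 now gives $\pi_0\le Cm^{3/2}L^{-5/2}=O(L^{-17/8})$.

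In type III, fix $r\in(0,1)$ so close to $1$ that $(1-r)\lambda_{\max}v\le(x_0-1)r^{\lambda_{\max}v}$. Let $V(q)=(r^q-r^m)^+$. Then $\mathbb E_n[V(n)-V(Q)]\le(1-r)\lambda_{\max}v\,r^n$, and Jensen's inequality gives
$$\mathbb E_n[(\lambda-1)V(Q)]\ge(x_0-1)\big(r^{n+\lambda_{\max}v}-r^m\big).$$
So $\mathbb E_n\Gamma V\le Cr^m$, and $\pi_0=O(r^m)$.

**Step 4: separating regret and queue length.** Put $x=R/\omega>0$ and $y=\bar Q/L$. Since $\eta$ is arbitrary, (4) gives $x+y\le a+o(1)$. The lower bound, proved independently in Section 6.2 and applied with $\varepsilon=R$, gives $xy^2\ge4a^3/27-o(1)$.

On the triangle $x,y\geq0$, $x+y\le a$, the maximum of $xy^2$ is $4a^3/27$, attained only at $(a/3,2a/3)$. Therefore
$$R\sim\frac{2\kappa v^2a}{3L^2},\qquad\bar Q\sim\frac{2a}{3}L .$$
For each $\zeta>0$, the choice $L=(1+\zeta)v\sqrt{2\kappa a/(3\varepsilon)}$ is thus feasible for small $\varepsilon$. Letting $\zeta\to0$ proves the upper bound, and $\zeta=0$ gives the last assertion of the theorem. ∎

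### 6.2 Proof of the lower bound in Theorem 1

Here $v$ may be infinite. Fix $\eta\in(0,1)$ and $K>0$, and put $v_K=\mathbb E[U;U\le K]$. Fix $Z>1$ with $\ell(Z)\le\eta$, taking $Z=a$ in type II. For $z\geq0$, define
$$f(z)=b\big((z+\eta)\wedge Z\big),\qquad G(z)=a-2\eta-(z\wedge Z)+f(z)^2 .$$
Both functions are bounded and Lipschitz, and $f$ is nonincreasing. Also $-f'\ge G$ almost everywhere. For $z+\eta<Z$ this follows from Lemma 2(a), and for larger $z$ we have $G\le\ell(Z)-\eta\le0$. Consequently,
$$f(z)-f(z+h)\ge hG(z)-Ch^2\qquad(h\ge0).\tag{5}$$

Take any admissible policy with $R\le\varepsilon$ and $\bar Q<\infty$. Lemma 1(b) gives $\pi_0\le\varepsilon/p$. Since $D(x)\ge c(x-1)^2$ on at least one side of $1$, one of $\langle(\lambda-1)^+\rangle$ and $\langle(1-\lambda)^+\rangle$ is $O(\sqrt\varepsilon)$. They differ by $\pi_0$, so $\langle|\lambda-1|\rangle=O(\sqrt\varepsilon)$.

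Define $L$ and $\omega$ by $\omega=2\kappa v_K^2/L^2=3\varepsilon/a$, and let $W(q)=2\kappa v_Kf(q/L)/L$. By the signs in Lemma 2(b), $(x-1)W(q)$ can be positive only on a side of $1$ where $D$ has no zero. Hence $D(x)-(x-1)W(q)$ can be negative only when $x-1=O(1/L)$. The expansion of $D$ at $1$ then gives, for all $x$ and $q$,
$$D(x)-(x-1)W(q)\ge-\omega\big[f(q/L)^2+o(1)\big].\tag{6}$$
Since $\mathbb E\min\{1,A^*/L\}\to0$, we also have $\mathbb E_nf(Q/L)^2=f(n/L)^2+o(1)$.

Because $\mathbb P(S>t)$ is nonincreasing,
$$\big|\mathbb E_n[A;U\le K]-v_K\big|\le\int_0^K\mathbb P(S>t)\int_0^t\mathbb E_n|\tilde\lambda_s-1|\,ds\,dt\le K\,\mathbb E_n|\lambda-1| .$$
Moreover $\mathbb E_n[A^2;U\le K]\le C$. Using (5) on $\{U\le K\}$ and the monotonicity of $f$ on its complement, we obtain
$$\mathbb E_n[W(n)-W(Q)]\ge\omega\big[G(n/L)-C\,\mathbb E_n|\lambda-1|-o(1)\big].$$
Together with (6) and $Q\ge n$, this gives
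$$\mathbb E_n\Big[D(\lambda)+\Gamma W+\omega\Big(\frac QL\wedge Z\Big)+C\omega|\lambda-1|\Big]\ge\omega\big(a-2\eta-o(1)\big).$$

Apply Lemma 1. Since $\langle\Gamma W\rangle_1=O(\pi_0/L)=o(\omega)$, we get $\varepsilon+\omega\bar Q/L\ge\omega(a-2\eta-o(1))$. Equivalently,
$$\bar Q\ge\Big(\frac{2a}{3}-2\eta-o(1)\Big)\,v_K\sqrt{\frac{2\kappa a}{3\varepsilon}},$$
uniformly over policies. Let $\varepsilon\to0$, and then let $\eta\to0$ and $K\to\infty$. ∎

## 7 Discussion

### 7.1 Pricing with Delay-Sensitive Customers

Consider the model of [7], with exponential service at rate $n$ and delay cost $\theta$. As shown in [11, Section 7.3], the revenue loss of a stable queue-length policy is $nR+\theta\langle Q\lambda\rangle$. Detailed balance gives $\langle Q\lambda\rangle=\bar Q-1+\pi_0$, and $\pi_0\le R/p\to0$ for near-optimal policies. Under the hypotheses of Theorem 2, formula (8) in Appendix B therefore shows that the least loss is
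$$a(2\kappa\theta^2n)^{1/3}+\frac{\theta\beta}{3}\log\frac{2\kappa n}{\theta}+\theta(\beta J+\gamma-1)+o(1).$$
This refines the order $\Theta(n^{1/3})$ established in [11].

### 7.2 Finite Buffers

The policy of [11] stops arrivals at a level of order $\varepsilon^{-1/2}$, whereas in type I the policy (2) never stops them. The difference matters for heavy tails. For type I rewards, Appendix C.1 shows that a policy which holds at most $B$ customers has $R\ge c\,\mathbb P(U>2B)$ when $B$ is large. For Pareto service with $2<\alpha<3$, a buffer of order $\varepsilon^{-1/2}$ thus forces $R\ge c\,\varepsilon^{(\alpha-1)/2}$. This violates the regret constraint for small $\varepsilon$, although Theorem 1 shows that a mean queue length of order $\varepsilon^{-1/2}$ is attainable.

## 8 Conclusion

Under Assumption 1, the square-root trade-off holds exactly when the service time has finite variance. Its constant is the product of Kingman's variability factor, the square root of the curvature at capacity, and one of three universal numbers. For exponential service and smooth concave rewards, we have located the frontier to within $o(1)$. We have not determined lower-order terms for general service times, or the constants in Theorem 3.

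## Appendix A

### A.1 Proof of Lemma 1

The expected number of services started by time $T$ is at most $\lambda_{\max}T$, and each service time is independent of the history at its start. So the longest of these services has mean at most $x+\lambda_{\max}T\,\mathbb E(S-x)^+$ for every $x>0$. In particular, the residual service time at $T$ has mean $o(T)$.

(c) The run $(A_t,\tilde\lambda_t)$ is independent of the current service time. Hence the conditional mean of the integral of $X-x$ over that service equals $\mathbb E_nX-x$. Sum over the services started by time $T$. The part after $T$ contributes $o(T)$, which proves (c).

(a) In $[0,T]$, the number of arrivals that find $j$ customers exceeds the number of departures that leave $j$ by $\mathbf 1_{Q_T>j}$. A departure that leaves $j$ is followed by a service with $N=j\vee1$. Thus
$$\Big|\sum_{\text{arrivals}}W(Q_{t-}\vee1)-\sum_{\text{services started}}W(N)\Big|\le\|W\|_\infty(Q_T+2).$$
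The first sum has mean $\mathbb E\int_0^T\lambda W(Q\vee1)\,dt$. Since $\mathbb ES=1$, the second has mean $\mathbb E\int_0^TW(N)\mathbf 1_{Q\ge1}\,dt+o(T)$. Divide by $T=T_j$ and pass to the limit.

(b) Take $W=1$ in (a), and use $F(1)-F(\lambda)=D(\lambda)+p(1-\lambda)$.

Under a stable queue-length policy, the process regenerates when it empties, so time averages converge. Since $N\le Q$ and $\bar Q<\infty$, functions of linear growth are integrable over a cycle. Then (a) extends by dominated convergence, and (c) follows by summing over the services in one cycle. ∎

### A.2 Proof of Lemma 2

The equation for $\psi$ gives $\ell=a-z+b^2$. The function $\psi^2\ell=(a-z)\psi^2+\psi'^2$ has derivative $-\psi^2$. It vanishes at the right endpoint $\bar z$, which is $a$ in type II and $\infty$ otherwise. Hence
$$\ell(z)=\psi(z)^{-2}\int_z^{\bar z}\psi^2\ge0 .$$
So $b$ is nonincreasing, which gives its sign in types II and III.

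In types I and III, the standard Airy asymptotics give $b\sim-\sqrt z$. Where $b(z)<0$, we have $\psi(z+x)\le\psi(z)e^{b(z)x}$, so $\ell(z)\le1/(2|b(z)|)$. Thus $\ell\to0$, and $\ell'=-1-2b\ell$ is bounded at infinity.

In types I and II, the Taylor series of $\psi$ at $0$ gives $b=1/z+O(z)$. So $1+\ell$ is comparable to $1+z^{-2}$, and $|\ell'|\le C(1+z^{-3})$ almost everywhere. In type II, $\ell$ is continuous at $a$. In type III, $\ell$ and $\ell'$ are bounded. These estimates give the remaining assertions. ∎

## Appendix B: Proof of Theorem 2

The function $H$ is convex and nondecreasing, with $H(0)=0$ and $H(t)>t$ for $t>0$. It is therefore an increasing bijection of $[0,\infty)$, and $\tau_j\downarrow0$.

We have $D(1+u)\ge cu^2$ and $D(1+u)/(2\kappa)=u^2/4-(1-\beta)u^3/8+O(u^4)$. So, as $t\to0$, every maximizer in $H(t)$ equals $1+2t+O(t^2)$, and
$$H(t)=t+t^2+(1-\beta)t^3+O(t^4),\qquad\frac1{H^{-1}(t)}=\frac1t+1-\beta t+O(t^2),\tag{7}$$
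where the second formula is for $t>0$. Summing it along $(\tau_j)$ gives first $1/\tau_j\sim j$, then $1/\tau_j=j+O(\log j)$, and then the existence of $\gamma$.

We shall prove that, as $L\to\infty$,
$$g(L):=\inf\Big(\bar Q+\frac{L^3R}{2\kappa}\Big)=aL+\beta(\log L+J)+\gamma+o(1),\tag{8}$$
where the infimum is over stable queue-length policies. Fix $\xi\ne0$ and put
$$s=\beta(\log L+J)+\gamma+\xi,\qquad k_q=\frac{aL+s-q}{L^3}.$$
For a bounded sequence $(t_q)$ with $t_0=\tau_0$, define the residuals $r_q=t_q-H(t_{q+1})-k_q$. The stationary law satisfies $\pi_{q+1}=\lambda(q)\pi_q$, so $\sum_q\pi_q(t_q-\lambda(q)t_{q+1})=\pi_0\tau_0$. Hence, whenever $\bar Q<\infty$,
$$\frac{R}{2\kappa}+\frac{\bar Q-aL-s}{L^3}=\sum_q\pi_q\Big[t_q-\lambda(q)t_{q+1}+\frac{D(\lambda(q))}{2\kappa}-k_q\Big].\tag{9}$$
The bracket is at least $r_q$, with equality if $\lambda(q)$ is a maximizer in $H(t_{q+1})$.

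We build $(t_q)$ in two pieces, joined at $M=\lfloor L^{4/5}\rfloor$. Let $\rho(x)=L/b(x/L)$. For $0<x\le2M$, Lemma 2 gives
$$\rho(x)=x+O(x^3/L^2),\qquad\rho'=1+\frac{aL-x}{L^3}\rho^2,\qquad\rho''=O(x/L^2).\tag{10}$$

### B.1 Short queues

**Lemma 3.** *For large $L$, the equations $t_0=\tau_0$ and $r_0=\dots=r_{M-1}=0$ have a positive solution, and*
$$1/t_M=\rho(M)-\beta\log M-\gamma+o(1).$$

*Proof.* Put $x_q=1/t_q$. For each fixed $q$, we have $x_q\to1/\tau_q$ as $L\to\infty$. Fix a large $K$. If $K\le q<M$ and $q/2\le x_q\le2q$, then $t_q-k_q>0$, and (7) gives
$$x_{q+1}=x_q+1-\beta/x_q+k_qx_q^2+O(q^{-2}+qL^{-2}).$$
Since $k_qx_q^2=O(L^{-2/5})$, the increment lies in $[1/2,2]$. By induction, the solution exists and $q/2\le x_q\le2q$ for $K\le q\le M$.

Let $d_q=x_q-\rho(q)$. Using (10) and $s=O(\log L)$, we get
$$d_{q+1}-d_q=-\beta/x_q+O\big(q^{-2}+qL^{-2}(\log L+|d_q|)\big).$$
As $\sum_{q\le M}qL^{-2}=O(L^{-2/5})$, summation and induction give $d_q=O(\log q)$. Therefore $1/x_q=1/q+O(q^{-2}\log q+qL^{-2})$. Summing again from any fixed $j\ge K$,
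$$d_M=d_j-\beta\log(M/j)+O(j^{-1}\log j)+o(1).$$
Let $L\to\infty$, so that $d_j\to1/\tau_j-j$, and then let $j\to\infty$. ∎

### B.2 Long queues

Define
$$\chi(z)=\psi(z)^{-2}\int_z^\infty\psi^2b^3,\qquad b_1=-\frac{z-a}{2}-\beta\chi,\qquad B=b+\frac{b_1}{L}+\frac{e^z}{L^2},$$
and put $\hat t_q=L^{-1}B((q-s)/L)$. Let $\hat r_q$ be the residuals of this sequence. Set $n_1=\lfloor s+\frac12L\log L\rfloor$ and $n_2=\lfloor s+2L\log L\rfloor$.

**Lemma 4.** *Uniformly in $q$, we have $\hat r_q=o(L^{-3})$ for $M\le q<n_1$, and $\hat r_q\ge-o(L^{-3})$ for $n_1\le q<n_2$. With $t_M$ as in Lemma 3,*
$$1/\hat t_M=1/t_M-\xi+o(1).$$

*Proof.* From $b'=z-a-b^2$ and $\chi'=-2b\chi-b^3$, we obtain
$$\tfrac12b''-b_1'-2bb_1-(1-\beta)b^3=1.\tag{11}$$
Next, $\psi^2b^3=\psi'^2(\log\psi)'$ and $2\psi'\psi''\log\psi=(z-a)\big(\psi^2\log\psi-\psi^2/2\big)'$. Two integrations by parts, with $\psi'(0)=1$, give
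$$\int_z^\infty\psi^2b^3=-\log z+J+o(1)\qquad(z\to0).\tag{12}$$
For $z\le1$ and $j\le3$, the differential equations now give $b^{(j)}=O(z^{-1-j})$ and $b_1^{(j)}=O(z^{-2-j}\log(2/z))$. For $z\ge1$ these functions grow at most polynomially, because $\psi^2(z+x)\le e^{-x}\psi^2(z)$ for large $z$.

Let $M\le q<n_2$ and $z=(q+1-s)/L$, so that $\frac12L^{-1/5}\le z\le2\log L$. By (7),
$$L^2\hat r_q=L\big[B(z-1/L)-B(z)\big]-B^2-\frac{(1-\beta)B^3}{L}+z-a-\frac1L+O\Big(\frac{B^4}{L^2}\Big).$$
Put $y=e^z/L^2\le1$, and expand the terms that do not involve $y$ in powers of $1/L$. The term of order $1$ vanishes by the equation for $b$, and the term of order $1/L$ vanishes by (11). The remainder is $O(L^{-2}z^{-4}\log^2L+L^{-2}\log^CL)=o(1/L)$. Since $b_1/L$ and $b^2/L$ are $o(1)$, collecting the terms with $y$ gives
$$L^2\hat r_q=y\big(-1-2b(z)-y+o(1)\big)+o(1/L).$$
If $z\le\frac12\log L$, then $y\le L^{-3/2}$ and $b=O(L^{1/5})$, so the right side is $o(1/L)$. For larger $z$, the factor multiplying $y$ is positive. This proves the residual bounds.

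Finally, at $z=(M-s)/L$, equations (10) and (12) give
$$\frac1{\hat t_M}=\frac{L}{b(z)}-\frac{b_1(z)}{b(z)^2}+o(1)=\rho(M)-s+\beta\Big(\log\frac LM+J\Big)+o(1).$$
Substitute the value of $s$ and compare with Lemma 3. ∎

### B.3 Completing the proof

Use the sequence of Lemma 3 for $q<M$, and $\hat t_{q\wedge n_2}$ for $q\ge M$. Its residuals vanish for $q<M-1$. The residual at $M-1$ is $H(t_M)-H(\hat t_M)$, which has the sign of $-\xi$ for large $L$.

*Upper bound in (8).* Let $\xi>0$. For $q<n_1$, choose $\lambda(q)$ so that the bracket in (9) equals the residual, and put $\lambda(n_1)=0$. For $n_1/2\le q<n_1$,
$$\lambda(q)=1+(2+o(1))\hat t_{q+1}\le1-c\sqrt{\log L}/L .$$
Hence $\pi_{n_1}\le\exp(-c(\log L)^{3/2})=o(L^{-3})$. The bracket at $n_1$ is bounded, so the right side of (9) is at most $o(L^{-3})$. Thus $g(L)\le aL+s+o(1)$.

*Lower bound in (8).* Let $\xi<0$ and $Z=(n_2-s)/L$. Then $B(Z)=b(Z)+1+O(L^{-1}\log^CL)$. For $q\ge n_2$,
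$$L^2r_q\ge Z-a-B(Z)^2-o(1)=-\ell(Z)-2b(Z)-1-o(1)>0 .$$
All residuals are therefore at least $-o(L^{-3})$, and (9) gives $g(L)\ge aL+s-o(1)$. Letting $\xi\to0$ from each side proves (8).

*The constrained problem.* For every $L$, we have $q^\star(\varepsilon)\ge g(L)-L^3\varepsilon/(2\kappa)$. Taking $L=L_\varepsilon$ gives the lower bound in Theorem 2.

The stationary laws of stable policies form the convex set of distributions with $\pi_{q+1}\le\lambda_{\max}\pi_q$. On this set, $\bar Q$ is linear and $R=p\pi_0+\sum_q\pi_qD(\pi_{q+1}/\pi_q)$ is convex, because $D$ is convex. Hence $q^\star$ is a convex function of $\varepsilon$.

Write the slope of a supporting line at $\varepsilon$ as $-L^3/(2\kappa)$. It lies between the slopes of the chords from $\varepsilon$ to $(1\pm\zeta)\varepsilon$. Applying Theorem 1 and letting $\zeta\to0$ shows that $L\sim L_\varepsilon$. The supporting line and (8) now give
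$$q^\star(\varepsilon)=g(L)-\frac{L^3\varepsilon}{2\kappa}=aL-\frac{aL^3}{3L_\varepsilon^2}+\beta(\log L_\varepsilon+J)+\gamma+o(1).$$
Since $aL-aL^3/(3L_\varepsilon^2)\le2aL_\varepsilon/3$ for all $L>0$, the upper bound follows. ∎

## Appendix C: Proof of Theorem 3

For $\varepsilon\in(0,1)$, let $L=L(\varepsilon)$ solve
$$\mathbb E\min\Big\{1,\ U\sqrt{\frac{\varepsilon}{L(L+U)}}\Big\}=\varepsilon.\tag{13}$$
As $L$ increases, the left side decreases continuously from $1$ to $0$, so a solution exists. For bounded $L$ the left side is at least $c\sqrt\varepsilon$, so $L(\varepsilon)\to\infty$ as $\varepsilon\to0$.

**Proposition 1.** *Let Assumption 1 hold with $F$ of type I, and let $S$ be unbounded. For small $\varepsilon$,*
$$q^\star_{\rm ad}(c\varepsilon)\ge cL(\varepsilon)\qquad\text{and}\qquad q^\star(C\varepsilon)\le CL(\varepsilon).$$

Put $w=\varepsilon/L$ and $\varphi(x)=\min\{1,x\sqrt{w/(L+x)}\}$. This function is concave and nondecreasing, with $\varphi(0)=0$ and $\mathbb E\varphi(U)=\varepsilon$.

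### C.1 Proof of the lower bound in Proposition 1

Let $\Delta_t=t^{-1}\int_0^t|\tilde\lambda_s-1|\,ds$. The compensated arrival count has variance at most $\lambda_{\max}t$, so
$$\mathbb P_n(A_t<t/2)\le4t^{-2}\,\mathbb E_n(A_t-t)^2\le8\lambda_{\max}/t+8\,\mathbb E_n\Delta_t^2.\tag{14}$$
Hardy's inequality states that $\int_0^\infty(t^{-1}\int_0^tf)^2dt\le4\int_0^\infty f^2$. Apply it to $f(t)=\sqrt{\mathbb P(S>t)}\,|\tilde\lambda_t-1|$. Since the tail is nonincreasing, we get
$$\mathbb E_n\Delta_U^2\le4\,\mathbb E_n(\lambda-1)^2.\tag{15}$$

For $t\ge t_0:=16\lambda_{\max}$, (14) gives $\mathbb E_n\varphi(A_t)\ge\varphi(t)/4-4\mathbb E_n\Delta_t^2$. By monotonicity, $\mathbb E[\varphi(U);U\ge t_0]\ge\varepsilon\,\mathbb P(U\ge t_0)$. With $c_1=\mathbb P(U\ge t_0)/8>0$, it follows that
$$\mathbb E_n\varphi(A)\ge2c_1\varepsilon-16\,\mathbb E_n(\lambda-1)^2.\tag{16}$$

Let $W(q)=-\sqrt{wq\wedge1}$ and $X=\Gamma W+9(\lambda-1)^2+2(wQ\wedge1)$. Then
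$$X\ge W(N)-W(Q)+8(\lambda-1)^2+(wQ\wedge1).$$
If $n>L$, then $X\ge\varepsilon$. If $n\le L$ and $\varepsilon\le1/4$, then $W(n)-W(Q)\ge\varphi(A)/2$, so (16) gives $\mathbb E_nX\ge c_1\varepsilon$. Since $W(1)\le0$ and $D(x)\ge c(x-1)^2$, Lemma 1 yields
$$CR+2w\bar Q\ge c_1\varepsilon(1-R/p).$$
For a small enough $c$, the bound $R\le c\varepsilon$ therefore implies $\bar Q\ge cL$. ∎

This also proves the claim in Section 7.2. If $Q\le B$ always and $2B\ge t_0$, then (14) gives $\mathbb E_n\Delta_t^2\ge1/16$ for $t>2B$. By (15) and Lemma 1, $R\ge c\,\mathbb P(U>2B)$.

### C.2 Proof of the upper bound in Proposition 1

Let $h(x)=\mathbb E[U/(x+U)]$. This function decreases to $0$, and $xh(x)$ is nondecreasing. Since $\varphi(U)\ge\sqrt\varepsilon\,U/(L+U)$, we have $h(L)^2\le\varepsilon$.

Put $K=128\lambda_{\max}$. Fix $m$, independent of $\varepsilon$, such that $Kh(m)\le\min\{1/2,\lambda_{\max}-1\}$ and $\mathbb P(A^*\le m)\ge1/2$. Use the policy $\lambda(q)=1+u(q)$, where
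$$u=\tilde u\vee(-1),\qquad\tilde u(q)=K\big[h(q+m)-\sqrt{w(q+L)}\big].$$
Only finitely many queue lengths are reachable, so the policy is stable. For small $\varepsilon$, the function $\tilde u$ falls by at most $1$ per step. Hence $u^2\ge\tilde u^2/4$ on reachable states.

The smaller of $h(q+m)^2$ and $w(q+L)$ is at most $2\varepsilon$, as one sees by separating $q\le L$ from $q>L$. The inequality $(x-y)^2\ge\frac12(x^2+y^2)-\frac32(x\wedge y)^2$ therefore gives
$$u(q)^2\ge\frac{K^2}{8}\big(h(q+m)^2+wq\big)-K^2\varepsilon.\tag{17}$$
On $\{A\le m\}$ we have $h(Q+m)\ge h(n+m)/2$. Thus
$$\mathbb E_nu(Q)^2\ge\frac{K^2}{64}h(n+m)^2-K^2\varepsilon .$$

Since $xh(x)$ is nondecreasing and $|u|\le1$,
$$u(n)-u(Q)\le Kh(n+m)\frac{A}{n+m+A}+K\varphi(A).$$
For any concave nondecreasing $\phi$ with $\phi(0)=0$, Jensen's inequality gives $\mathbb E_n\phi(A)\le\lambda_{\max}\mathbb E\phi(U)$. Consequently,
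$$\mathbb E_n[u(n)-u(Q)]\le K\lambda_{\max}\big(h(n+m)^2+\varepsilon\big)\le\tfrac12\mathbb E_nu(Q)^2+C\varepsilon .$$

Now $\Gamma u=u(N)-u(Q)-u(Q)^2$, so Lemma 1 gives
$$u(1)\lambda(0)\pi_0+\tfrac12\langle u(Q)^2\rangle_1\le C\varepsilon .$$
As $\varepsilon\to0$, we have $u(0)\ge u(1)\to Kh(m+1)>0$. Hence $\pi_0$ and $\langle u(Q)^2\rangle$ are $O(\varepsilon)$, and so is $R$. By (17), $w\bar Q=O(\varepsilon)$, that is, $\bar Q=O(L)$. ∎

### C.3 Power tails

If $\mathbb P(S>t)=\Theta(t^{-\alpha})$, the left side of (13) is comparable to
$$\frac{\sqrt\varepsilon}{L}\int_1^Lt^{1-\alpha}dt+\sqrt{\frac\varepsilon L}\int_L^{L/\varepsilon}t^{1/2-\alpha}dt+\Big(\frac L\varepsilon\Big)^{1-\alpha}.$$
In the four cases of Theorem 3, this has order, respectively,
$$\frac{\sqrt\varepsilon\log L}{L},\qquad\sqrt\varepsilon\,L^{1-\alpha},\qquad\sqrt{\frac\varepsilon L}\,\log\frac1\varepsilon,\qquad\Big(\frac L\varepsilon\Big)^{1-\alpha}.$$
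Equating each to $\varepsilon$ shows that $L(\varepsilon)$ has the order stated in the theorem. These orders are unchanged when $\varepsilon$ is multiplied by a constant. Proposition 1 and $q^\star_{\rm ad}\le q^\star$ complete the proof. ∎
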